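# A Short Proof of the Batch Lower Bound in Bandit Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched bandit algorithm commits to groups of samples and receives feedback only between groups. Tuynman and Degenne (2025) proved an instance-dependent lower bound on the expected number of batches of any sample efficient fixed-confidence algorithm for Top-$k$ identification or thresholding bandits. Their proof is an induction on the rounds, along a chain of instances. We prove the same theorem, with the same hypotheses and constants, without induction. One change of measure shows that each of several disjoint time windows contains the end of a batch with probability at least $1/2$, and we add these probabilities. The argument also gives a sharper bound.

## 1 Introduction

In a multi-armed bandit, a learner draws samples from several unknown distributions, called arms, in order to answer a question about their means. Looking at the data often saves samples, since the learner can redirect its effort and stop as soon as the answer is clear. When feedback is slow, as in a clinical trial, each look is expensive and samples are ordered in batches.

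A learner that does not know how hard its instance is cannot order a large batch early, because that batch would be wasteful on an easy instance. The lower bound of Tuynman and Degenne (2025) quantifies this obstacle. We show that the observation leads almost directly to a proof.

### 1.1 Fixed Confidence Pure Exploration

There are $K$ arms, and arm $i$ has distribution $\mathcal N(\mu_i,\sigma^2)$. A pure exploration problem assigns a correct answer $i^\star(\mu)$ to each admissible mean vector $\mu$, which we call an *instance*. The set of instances whose answer differs from that of $\mu$ is written $Alt_\mu$. With $\Sigma_K$ the simplex, the complexity of $\mu$ (Garivier and Kaufmann, 2016) is defined by

$$
T^\star(\mu)^{-1}=\sup_{w\in\Sigma_K}\ \inf_{v\in Alt_\mu}\ \sum_{i=1}^K w_i\frac{(\mu_i-v_i)^2}{2\sigma^2}. \tag{1}
$$

A **batched algorithm** may use an independent random seed. Its batches end at sample counts $t_1<\dots<t_{R_\delta}=\tau_\delta$, and we set $t_0=0$. At time $t_{r-1}$, it chooses $t_r$ and the arms to pull in batch $r$, using only the seed and the first $t_{r-1}$ observations. After that batch, it either continues or stops and returns an answer $\hat\imath$. As in Tuynman and Degenne (2025), at least one batch is used. The algorithm is **$\delta$-correct** on $\mu$ if $\mathbb P_\mu(\hat\imath\ne i^\star(\mu))\le\delta$.

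The main theorem concerns two problems.

- In **Top-$k$**, with $1\le k<K$, the $k$-th and $(k+1)$-th largest means differ, and $i^\star(\mu)$ is the set of the $k$ best arms. Best arm identification (BAI) is the case $k=1$.
- In the **thresholding bandit problem** (TBP) with threshold $\theta$ (Locatelli et al., 2016), no mean equals $\theta$, and $i^\star(\mu)=\{i:\mu_i>\theta\}$.

### 1.2 Related Work

Tao et al. (2019) proved a round lower bound for collaborative fixed-confidence BAI. They use instances with geometrically decreasing gaps and alternate two steps. A comparison with a sign-reversed instance shows that one more round is needed, and a second comparison carries this conclusion to the next instance. Tuynman and Degenne (2025) extended this induction to arbitrary Gaussian instances by rescaling the means around a constant vector. We know of no other proof of their theorem. From these two papers we take the geometric scales, the rescaling and the sign reversal, as well as the use of the fact that the length of a batch is known when it starts.

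Counting batches against a deterministic time grid also has precedents. In regret minimization, Perchet et al. (2016) treat batch times fixed in advance. Gao et al. (2019) handle adaptive times through the events that the $j$-th batch covers a prescribed interval, which they transfer to a common reference instance. Lemma 2.1 below uses an event of that kind, without the index of the batch. In federated BAI, Chen et al. (2022) show that the predetermined communication times of a near-optimal algorithm must have bounded consecutive ratios. Our window estimate is a counterpart of that statement for times that depend on the data.

### 1.3 Contributions

We give a new proof of the lower bound of Tuynman and Degenne (2025, Theorem 2.3), restated as (4) in Section 2. Their algorithm and its upper bounds are independent of that theorem, and we do not revisit them.

Two changes shorten the proof. First, we compare $\mu$ directly with an instance that is both easier and has a different answer, so one change of measure excludes both early stopping and long batches. Second, we add the probabilities of separate events under $\mu$, so errors do not accumulate from round to round. The original proof goes through eleven lemmas. We no longer need its induction, its implicit inequality for the number of rounds, or its explicit formulas for the infimum in (1). The only outside results we use are Pinsker's inequality and the divergence decomposition for bandits.

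The complete proof is in Appendix A. Section 3 gives two extensions, which that proof does not use.

## 2 Lower Bound on the Round Complexity

Suppose that $a$ samples are too few to distinguish $\mu$ from an alternative $\lambda$, and that the algorithm usually solves $\lambda$ within $b$ samples. On $\mu$, it can then neither stop by time $a$ nor commit by time $a$ to a batch that runs past $b$. Some batch must therefore end in between. This holds in every pure exploration problem.

**Lemma 2.1.** *Let $\lambda\in Alt_\mu$. Suppose that, on both $\mu$ and $\lambda$, the algorithm is $\delta$-correct and stops almost surely. Then for all real $a,b>0$,*

$$
\mathbb P_\mu\big(\text{no batch ends in }(a,b]\big)\le 2\delta+\frac{\mathbb E_\lambda[\tau_\delta]}{b}+\frac{\sqrt a\,\|\lambda-\mu\|_\infty}{2\sigma}.
$$

From now on, fix $\delta\in(0,1)$, a range $0<T_{\min}<T_{\max}$, and an algorithm that is $\delta$-correct on the instances with complexity in $(T_{\min},T_{\max})$. Fix one such instance $\mu$, and set

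$$
L=\ln\frac{T^\star(\mu)}{T_{\min}},
\qquad
\gamma=\sup_{\lambda:\ T^\star(\lambda)\in(T_{\min},T_{\max})}\frac{\mathbb E_\lambda[\tau_\delta]}{\ln(1/\delta)\,T^\star(\lambda)}.
$$

We take $\gamma$ finite, since the bounds below are trivial otherwise. To apply Lemma 2.1 at many time scales, we need a nearby alternative at each level of complexity.

**Assumption 2.2** (with constant $H>0$). For every $s\in(T_{\min},T^\star(\mu)]$, some $\lambda\in Alt_\mu$ satisfies $T^\star(\lambda)=s$ and $\|\lambda-\mu\|_\infty\le2\sigma\sqrt{H/s}$.

Each level $s$ gives a window that contains the end of a batch with probability at least $1/2$. The ratio of the endpoints of that window does not depend on $s$. Counting disjoint windows gives the next bound.

**Lemma 2.3.** *Suppose that Assumption 2.2 holds and that $\delta\le1/6$. Then $Q=1728\,\gamma\ln(1/\delta)H$ is greater than $1$, and*

$$
\mathbb E_\mu[R_\delta]\ge\frac{L}{2\ln Q}. \tag{2}
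$$

In Top-$k$ and TBP, we obtain the alternatives by stretching $\mu$ away from a constant vector and applying a symmetry that changes the answer. Let $\Delta=(\max_i\mu_i-\min_i\mu_i)/2$ in Top-$k$, and let $\Delta=\max_i|\mu_i-\theta|$ in TBP.

**Theorem 2.4.** *In Top-$k$ and TBP, if $\delta\le1/6$, then*

$$
\mathbb E_\mu[R_\delta]\ge\frac{L}{2\ln\big(1728\,\gamma\ln(1/\delta)\,T^\star(\mu)\Delta^2/\sigma^2\big)}. \tag{3}
$$

*As a consequence, the bound of Tuynman and Degenne holds for every $\delta\in(0,1)$:*

$$
\mathbb E_\mu[R_\delta]\ge\min\left\{\frac{L}{2\ln\big(L^2\max\{e,C_\delta\}\big)},\ \frac L6,\ \frac1{6\delta}\right\}, \tag{4}
$$

*where*

$$
C_\delta=1+4\gamma\ln(1/\delta)\,L\left(1+\sqrt{\frac{T^\star(\mu)\Delta^2}{\sigma^2}}\right)^2.
$$

The proofs are in Appendix A. They use the guarantees of the algorithm only on instances with complexity in $(T_{\min},T^\star(\mu)]$.

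**Comparison of the two bounds.** The cap $1/(6\delta)$ and the powers of $L$ inside the logarithm in (4) are the cost of making all the steps of an induction succeed together. Neither appears in (3). The factor $\gamma$ should not be regarded as constant over a very wide range, since an iterated logarithm in the sample complexity is unavoidable at fixed $\delta$ (Farrell, 1964; Jamieson et al., 2014). For example, take two-armed BAI, where $T^\star(\mu)\Delta^2/\sigma^2=2$, with $\gamma\ln(1/\delta)$ of order $\ln L$. Then (3) has order $L/\ln\ln L$, whereas (4) has order $\min\{L/\ln L,\,1/\delta\}$.

## 3 Two Extensions

### 3.1 Arms with Very Different Gaps

A single distant arm can make (4) uninformative. Indeed, if $4\gamma\ln(1/\delta)\Delta^2T_{\min}\ge\sigma^2$, then $C_\delta\ge Le^L$, and the right side of (4) is at most $1$ however hard the instance is. Translating the means instead of stretching them removes the dependence on $\Delta$.

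**Theorem 3.1.** *In Top-$k$ and TBP, Assumption 2.2 holds with $H=2K$. Hence, for $\delta\le1/6$,*

$$
\mathbb E_\mu[R_\delta]\ge\frac{L}{2\ln\big(3456\,K\gamma\ln(1/\delta)\big)}.
$$

### 3.2 Problems without Symmetry

Tuynman and Degenne also consider general problems in which the complexity scales quadratically along a ray. The windows apply there too, with a second change of measure.

**Lemma 3.2.** *Suppose that the algorithm is $\delta$-correct on all instances, with $\delta\le1/6$. Suppose that some $\mathbf y\in\mathbb R^K$ satisfies $T^\star(\mathbf y+x(\mu-\mathbf y))=T^\star(\mu)/x^2$ for all $x\ge1$. Then (2) holds with $H=\max\{2,\ T^\star(\mu)\|\mu-\mathbf y\|_\infty^2/\sigma^2\}$.*

Both results are proved in Appendix B.

## 4 Perspectives

The batch lower bound follows from a two-instance testing inequality, applied once per time scale. The Gaussian model enters only through the divergence of one sample and the construction of the alternatives, so the method may be useful for other families of distributions.

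We have not determined the best denominator for each instance. Lemma 2.1 charges every sample the largest divergence among the arms, regardless of which arm is pulled. Choosing the alternative according to the algorithm's allocation might improve the factor $K$ in Theorem 3.1 when only a few arms are hard.

## References

- Chen, Z., Karthik, P. N., Tan, V. Y. F., and Chee, Y. M. (2022). Federated best arm identification with heterogeneous clients. arXiv:2210.07780.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1).
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*. arXiv:1904.01763.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. (2014). lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*.
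- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Locatelli, A., Gutzeit, M., and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44(2).
- Tao, C., Zhang, Q., and Zhou, Y. (2019). Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*. arXiv:1904.03293.
- Tuynman, A. and Degenne, R. (2025). The batch complexity of bandit pure exploration. *ICML*, PMLR 267:60442–60468. Theorem numbers refer to arXiv:2502.01425.

## A Proofs of the lower bounds

We write $T=T^\star(\mu)$ and $\ell=\gamma\ln(1/\delta)$.

### A.1 Preliminary lemma

We first recall the standard change of measure. Let the algorithm keep pulling arm $1$ after it stops, so that the first $\lfloor a\rfloor$ observations always exist. These extra pulls count in neither $\tau_\delta$ nor $R_\delta$. Let $\mathcal F_a$ be generated by the seed and these $\lfloor a\rfloor$ observations, and let $N_i$ be the number of them that come from arm $i$.

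The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), applied conditionally on the seed, states that the restrictions of $\mathbb P_\mu$ and $\mathbb P_\lambda$ to $\mathcal F_a$ have Kullback–Leibler divergence

$$
D_a(\mu,\lambda)=\sum_{i=1}^K\mathbb E_\mu[N_i]\frac{(\mu_i-\lambda_i)^2}{2\sigma^2}.
$$

For every $E\in\mathcal F_a$, Pinsker's inequality and then $\sum_iN_i\le a$ give

$$
\mathbb P_\mu(E)-\mathbb P_\lambda(E)\le\sqrt{\frac{D_a(\mu,\lambda)}2}\le\frac{\sqrt a\,\|\lambda-\mu\|_\infty}{2\sigma}. \tag{5}
$$

*Proof of Lemma 2.1.* Consider the events

$$
S=\{\tau_\delta\le a,\ \hat\imath=i^\star(\mu)\},
\qquad
J=\{\exists r\le R_\delta:\ t_{r-1}\le a\text{ and }t_r>b\}.
$$

Both belong to $\mathcal F_a$. For $J$, this is because the decision to run batch $r$ and the value of $t_r$ are fixed at time $t_{r-1}$.

Suppose that no batch ends in $(a,b]$. If $\tau_\delta>a$, the first batch to end after $a$ ends after $b$, so $J$ occurs. If $\tau_\delta\le a$, then either $S$ occurs or $\hat\imath\ne i^\star(\mu)$. Hence

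$$
\mathbb P_\mu\big(\text{no batch ends in }(a,b]\big)\le\delta+\mathbb P_\mu(S\cup J).
$$

Under $\lambda$, the event $S$ is an error, and $J$ implies $\tau_\delta>b$. Markov's inequality therefore gives $\mathbb P_\lambda(S\cup J)\le\delta+\mathbb E_\lambda[\tau_\delta]/b$. Applying (5) to $S\cup J$ concludes the proof. ∎

### A.2 The lower bound in the general case

*Proof of Lemma 2.3.* For $s\in(T_{\min},T]$, define the window

$$
I(s)=\Big(\frac{s}{144H},\ 12\ell s\Big]=\Big(\frac{12\ell s}{Q},\ 12\ell s\Big].
$$

Take $\lambda$ from Assumption 2.2. Its complexity $s$ lies in $(T_{\min},T_{\max})$, so the algorithm is $\delta$-correct on $\lambda$ and $\mathbb E_\lambda[\tau_\delta]\le\ell s$. By Lemma 2.1,

$$
\mathbb P_\mu\big(\text{no batch ends in }I(s)\big)\le2\delta+\frac1{12}+\frac1{12}\le\frac12. \tag{6}
$$

In particular $I(s)$ is not empty, so $Q>1$.

For each integer $j$ with $0\le j<L/\ln Q$, the level $TQ^{-j}$ lies in $(T_{\min},T]$. The windows $I(TQ^{-j})$ are disjoint, and there are $\lceil L/\ln Q\rceil$ of them. Therefore

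$$
\mathbb E_\mu[R_\delta]\ge\sum_j\mathbb P_\mu\big(\text{some batch ends in }I(TQ^{-j})\big)\ge\frac{L}{2\ln Q}. \qquad ∎
$$

### A.3 The Top-$k$ and thresholding settings

*Proof of Theorem 2.4.* We check Assumption 2.2 with $H=T\Delta^2/\sigma^2$. Define a number $y$ and a linear map $P$ as follows.

- In Top-$k$, let $y=(\max_i\mu_i+\min_i\mu_i)/2$, and let $P$ exchange one coordinate in $i^\star(\mu)$ with one outside it.
- In TBP, let $y=\theta$ and $P=-\mathrm{Id}$.

In both cases, the constant vector $\mathbf y=(y,\dots,y)$ satisfies $\|\mu-\mathbf y\|_\infty=\Delta$. Given $s\in(T_{\min},T]$, set

$$
x=\sqrt{T/s}\ge1,\qquad \Phi(v)=\mathbf y+xP(v-\mathbf y),\qquad\lambda=\Phi(\mu).
$$

The map $\Phi$ is a bijection of the set of instances. It acts on answers by exchanging two labels in Top-$k$, and by taking complements in TBP. This permutation of the answers moves $i^\star(\mu)$, so $\lambda\in Alt_\mu$ and $Alt_\lambda=\Phi(Alt_\mu)$.

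Up to a fixed permutation of the indices, the squares $(\Phi(\mu)_i-\Phi(v)_i)^2$ equal $x^2(\mu_i-v_i)^2$. Since $\Sigma_K$ is invariant under permutations, (1) gives $T^\star(\lambda)=T/x^2=s$. Finally,

$$
\|\lambda-\mu\|_\infty\le x\Delta+\Delta\le2x\Delta=2\sigma\sqrt{H/s}.
$$

Assumption 2.2 thus holds, and Lemma 2.3 gives (3).

It remains to deduce (4). Since $R_\delta\ge1$, we may suppose that all three terms of the minimum exceed $1$. The last two then give $L>6$ and $\delta<1/6$, and the first gives $L>2\ln(36e)>9$. Consequently,

$$
L^2\max\{e,C_\delta\}\ge4L^3\ell H\ge1728\,\ell H=Q>1.
$$

The right side of (3) is therefore at least the first term of (4). ∎

## B Proofs of the extensions

### B.1 Arms with very different gaps

*Proof of Theorem 3.1.* Let $y=\theta$ in TBP. In Top-$k$, let $y$ be the midpoint of the $k$-th and $(k+1)$-th largest means. In both cases $i^\star(\mu)=\{i:\mu_i>y\}$ and $g=\min_i|\mu_i-y|$ is positive. For $u\ge g$, define

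$$
\mu^u_i=\mu_i+(u-g)\operatorname{sign}(\mu_i-y).
$$

Then $\mu^g=\mu$, every $\mu^u$ has the same answer as $\mu$, and $|\mu_i^u-y|\ge u$ for all $i$. Consider

$$
f(u)=\sqrt{\frac{2\sigma^2}{T^\star(\mu^u)}}=\sup_{w\in\Sigma_K}\inf_{v\in Alt_\mu}\Big(\sum_iw_i(\mu_i^u-v_i)^2\Big)^{1/2}.
$$

This function is continuous, as a supremum of infima of $1$-Lipschitz functions of $u$.

Every $v\in Alt_\mu$ has a coordinate with $(v_i-y)(\mu_i-y)\le0$, since otherwise $v$ would have the same answer as $\mu$. For that coordinate, $|\mu^u_i-v_i|\ge u$. Uniform weights thus give $f(u)\ge u/\sqrt K$. By the intermediate value theorem, for each $s\in(T_{\min},T]$ there is $u\ge g$ with $T^\star(\mu^u)=s$. This $u$ satisfies $u\le\sqrt K f(u)=\sigma\sqrt{2K/s}$.

We now modify $\mu^u$ to obtain $\lambda$. In Top-$k$, exchange the coordinates ranked $k$ and $k+1$, which equal $y+u$ and $y-u$. In TBP, reflect about $y$ one coordinate for which $|\mu_i-y|=g$. By the symmetry argument of Appendix A.3, either operation changes the answer and preserves $T^\star$.

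The modified coordinates differ from those of $\mu$ by $u+g$, and the others by $u-g$. Hence $\|\lambda-\mu\|_\infty\le2u\le2\sigma\sqrt{2K/s}$. This is Assumption 2.2 with $H=2K$, and Lemma 2.3 gives the bound. ∎

### B.2 Problems without symmetry

*Proof of Lemma 3.2.* It suffices to establish (6), after which the count of windows is unchanged. Take $a=s/(144H)$ and $b=12\ell s$. We bound the events $S$ and $J$ of Appendix A.1 separately.

For $J$, use $\lambda=\mathbf y+\sqrt{T/s}\,(\mu-\mathbf y)$. This instance has complexity $s$ and satisfies $\|\lambda-\mu\|_\infty\le\sigma\sqrt{H/s}$. Markov's inequality and (5) give $\mathbb P_\mu(J)\le1/12+1/24$.

For $S$, definition (1) gives $\inf_{v\in Alt_\mu}D_a(\mu,v)\le a/T$, and $\mathbb P_v(S)\le\delta$ for every $v\in Alt_\mu$. The first inequality of (5), together with $s\le T$ and $H\ge2$, yields

$$
\mathbb P_\mu(S)\le\delta+\sqrt{\frac a{2T}}\le\delta+\frac1{24}.
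$$

The probability that no batch ends in $I(s)$ is at most $\delta+\mathbb P_\mu(S)+\mathbb P_\mu(J)\le2\delta+1/6$, which is (6). ∎
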